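\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ray}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\newcommand{\algbox}[1]{\par\vskip 0.15in\noindent
  \fbox{\begin{minipage}{0.96\textwidth}#1\end{minipage}}\par\vskip 0.15in}

\begin{document}

\title{A Resampling Algorithm for Random Walks and its Application to
Linear-Time Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
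We study the time needed to find a sparse cut in a massive graph.
Our main tool is a randomized algorithm for symmetric Markov chains.
Given the ability to sample transitions of a chain on $N$ states, and an upper
bound $\lambda$ on its spectral gap, it finds a mean-zero vector of Rayleigh
quotient $O(\lambda)$ in time $O(N/\lambda)$.
This removes the factor $\log N$ of the power method, and it is optimal for
estimating the gap from samples.

As an application, we partition connected unweighted graphs in linear time.
If a graph with $m$ edges has a cut of conductance at most a given $\phi$, we
find a cut of conductance $O(\sqrt{\phi})$ in time $O(m/\phi)$, and a cut of
conductance $O(\phi^{1/4})$ in time $O(m)$, with absolute constants.

We also treat balanced cuts.
For every fixed $b>0$ and every $\phi$, if such a graph has a cut of balance $b$
and conductance at most $\phi$, we find a cut of constant balance and conductance
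$O(\sqrt{\phi})$ in time $m(\log\log m)^{O(1)}$.
Here the constants depend on $b$.
All of the algorithms succeed with probability at least $2/3$.
\end{abstract}

\section{Introduction}

Suppose that a massive graph has a cut of low conductance.
We want to find such a cut \textit{in time proportional to the size of the graph},
just as breadth-first search finds a cut of conductance zero.

Spielman and Teng~\cite{ST13} used a local clustering algorithm to partition
graphs in nearly-linear time.
They proposed that graph partitioning join breadth-first search and minimum
spanning trees among the primitives of fast algorithms.
Their algorithm has been much improved, but its successors still lose logarithmic
factors.
One of these factors looks hard to avoid.
A random vector has correlation about $n^{-1/2}$ with the eigenvector that
reveals a cut, and so the power method makes about $\log n$ passes over the graph
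before it sees anything.

We show that this logarithm is not needed.
The early passes can be made on small random samples of the graph, and the sizes
of the samples can grow geometrically.

\subsection{Resampling Random Walks}

In Section~\ref{sec:gap}, we consider a symmetric Markov chain on $N$ states whose
transitions we can sample.
Given an upper bound $\lambda$ on its spectral gap, our algorithm
\texttt{Fiedler} finds a mean-zero vector of Rayleigh quotient $O(\lambda)$ in
time $O(N/\lambda)$.
We also show that $\Omega(N/\lambda)$ samples are needed even to distinguish
gap $0$ from gap $\lambda$.

The algorithm rests on a dichotomy.
If the walk from some state disperses slowly, then there is a small cluster.
A cluster on $K$ states is hit by about $N/K$ random seeds, and each seed can be
tested by counting collisions among about $\sqrt{K}$ walks.
These costs form a geometric series over the scales $K$.

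If every walk disperses quickly, then high powers of the walk matrix are
\emph{cheaper} to apply than low powers.
With time measured in units of about $1/\lambda$ steps, we can multiply a vector
by the $O(\log r)$-th power while reading only an $r^{-3}$ fraction of its
entries.
The error is $O(r^{-1/2})$ times the norm of the vector.
The product is held implicitly, and each of its entries costs $r^{2}$ walks to
evaluate.
It can therefore be fed to the same procedure with $r$ halved.
We start with $r$ a power of $N$ and stop when $r$ is a constant, at which point
we can afford to write the vector down.

The ingredients have a history.
Goldreich and Ron~\cite{GR} introduced collision counting to test expansion.
The connection between slowly dispersing walks and small clusters is due to
Arora, Barak and Steurer~\cite{ABS}; see also~\cite{OGT,KL}.
Our search over scales is modeled on \texttt{Random Nibble}~\cite{ST13}.
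Estimators that meet in the middle appear in~\cite{BL}.
The work closest to ours is on spectral clustering oracles~\cite{GKLMS,KKW}, which
trade preprocessing time against query time in graphs that are promised to split
into expanders.
Even with two clusters, the product of the two costs there exceeds $n$ by a small
power of $n$, so they do not label every vertex in linear time.
What is new here is the chain of ever cheaper oracles, each built from the one
before, and its use on arbitrary graphs.

\subsection{Linear-Time Partitioning}

Let $G$ be a connected unweighted graph with $m$ edges and a cut of conductance at
most a given $\phi$.
In Section~\ref{sec:cut}, we find a cut of conductance $O(\sqrt{\phi})$ in time
$O(m/\phi)$, and one of conductance $O(\phi^{1/4})$ in time $O(m)$.
So, for every fixed target conductance, the guarantee of Cheeger's inequality can
be achieved in linear time.
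To our knowledge, no earlier linear-time algorithm could even distinguish every
bounded-degree graph of conductance $o(1)$ from an expander.

In Section~\ref{sec:bal}, we turn to balanced cuts, the main application
in~\cite{ST13}.
For every fixed balance and every $\phi$, we find a cut of constant balance and
conductance $O(\sqrt{\phi})$ in time $m(\log\log m)^{O(1)}$.
The best previous bound with this guarantee is $m\log^{O(1)}m$, due to Orecchia,
Sachdeva and Vishnoi~\cite{OSV}.

These results have limits.
We do not obtain conductance $O(\sqrt{\phi})$ in time $O(m)$ uniformly in $\phi$.
Our algorithm for balanced cuts is not quite linear and, unlike that
of~\cite{ST13}, requires the balance to be a constant.
We have not tried to optimize constants, and those we state are far too large for
practice.

\section{Conductance and the Spectral Gap}\label{sec:gap}

Let $G=(V,E)$ be a connected unweighted graph with $n$ vertices and $m$ edges.
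We allow parallel edges.
For $S\subset V$, let $\vol(S)$ be the sum of the degrees in $S$, and let
$\partial(S)$ be the number of edges leaving $S$.
The \emph{conductance} and the \emph{balance} of $S$ are
\[
\Phi(S)=\frac{\partial(S)}{\min(\vol(S),\vol(V-S))}
\qquad\text{and}\qquad
\frac{\min(\vol(S),\vol(V-S))}{2m}.
\]
We write $\Phi_G$ for the least conductance of a cut.

A \emph{chain} is a symmetric stochastic matrix $P$ on a set $U$ of $N\geq 2$
states.
We assume that, given $u$, we can sample from $P(u,\cdot)$ in constant time.
We set $L=I-P$.
The \emph{Rayleigh quotient} of a non-zero vector $x\perp\one$ is
\[
\Ray(x)=\frac{x^{T}Lx}{\norm{x}^{2}},
\qquad\text{where}\qquad
x^{T}Lx=\frac12\sum_{u,v}P(u,v)(x(u)-x(v))^{2}.
\]
Its minimum is the \emph{spectral gap}, $\gap(P)$.
To \emph{center} a vector is to subtract its mean from each entry.
Norms are Euclidean unless marked, and logarithms are base 2.
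We work on a random-access machine that performs real arithmetic, rounds,
evaluates elementary functions and draws random numbers at unit cost.

Approximations of $\Phi_G$ within $O(\log n)$ and $O(\sqrt{\log n})$ were given by
Leighton and Rao~\cite{LR} and by Arora, Rao and Vazirani~\cite{ARV}.
When $\Phi_G$ is a constant, the best guarantee known comes instead from Cheeger's
inequality~\cite{Alon,Mihail}, which needs a vector of Rayleigh quotient
$O(\lambda)$ in a graph of gap $\lambda$.
The power method finds one in time $O(m\lambda^{-1}\log n)$, and the Lanczos method
in time $O(m\lambda^{-1/2}\log n)$~\cite{KW}.
Inverse iteration uses $O(\log n)$ Laplacian solves~\cite{ST14}.
For general matrices accessed through matrix-vector products, a logarithmic number
of products is necessary~\cite{SER}.
The local algorithms of~\cite{ST13,ACL,AP,OGT} lose at least logarithmic factors
in time or in conductance.

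\subsection{The Algorithm \texttt{Fiedler}}

We collect our constants here.
\[
\begin{tabular}{l||l|l}
constant & value & role\\ \hline
$\epsilon_0$ & $10^{-5}$ & sets the unit of time\\
$\mu_1$ & $2^{-1/64}$ & separates large eigenvalues from small ones\\
$k_0$ & $64$ & last round of \texttt{Refine}\\
$c_0$ & $2^{-39}$ & quality of the vector passed to \texttt{Smooth}
\end{tabular}
\]
Given $\lambda$, we set $\Lambda=\lambda/\epsilon_0$ and
\[
Q=\Lambda(\Lambda I+L)^{-1}
 =\frac{\Lambda}{1+\Lambda}\sum_{j\geq0}\frac{P^{j}}{(1+\Lambda)^{j}},
\qquad
\bar Q=Q-\frac{\one\one^{T}}{N}.
\]
The matrix $Q$ is symmetric, stochastic and positive definite.
One step of $Q$ is a geometric number of steps of $P$, and takes expected time
$O(1+1/\Lambda)$.
If $\gap(P)\leq\lambda$, then $Q$ has an eigenvector orthogonal to $\one$ with
eigenvalue at least $1-\epsilon_0$.

From now on, walks and steps are those of $Q$ unless we say otherwise.
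We let $\chi_u$ be the indicator vector of $u$.
We let $\mathtt{Walks}(u,w,t)$ be the empirical distribution of the endpoints of
$w$ independent walks of length $t$ from $u$.
Every call uses fresh randomness.
The probability that two such walks end at the same state is
\[
c_t(u)=\norm{Q^{t}\chi_u}^{2}.
\]

\begin{definition}
Let $t_{max}=\lfloor 0.9\log N\rfloor$.
We call $Q$ \emph{dispersive} if $c_t(u)\leq 2^{-t}$ for all $u$ and all
$t\leq t_{max}$.
We call a vector $z$ \emph{$c$-useful} if $z\neq0$, $z\perp\one$ and
$\norm{Qz}\geq c\norm{z}$.
\end{definition}

The first procedure finds a useful vector when $Q$ is not dispersive.
It uses the median elimination algorithm of Even-Dar, Mannor and
Mansour~\cite{EMM}.
Given $\ell$ coins, this algorithm uses $O(\ell)$ tosses and time.
With probability at least $0.9$, it returns a coin whose probability of heads is
within $0.1$ of the largest.

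\algbox{
$z=\mathtt{Probe}(Q)$

For $i=1,\dots,\lceil\log(16N^{0.9})\rceil$, with $K=2^{i}$,
$s=\lceil i/60\rceil$ and $\kappa=K^{-1.1}/64$:
\begin{enumerate}
\item Choose $\lceil 60N/K^{0.9}\rceil$ uniformly random seeds.
A seed $v$ \emph{passes a test} if two independent copies of
$\mathtt{Walks}(v,\lceil 100/\sqrt{\kappa}\rceil,s)$ have inner product at least
$\kappa/2$.
\item Select one seed $v$ by median elimination, using tests as tosses.
\item Test $v$ another $\lceil100\log N\rceil$ times.
If it passes a majority, center $\mathtt{Walks}(v,\lceil 2^{90}/\kappa\rceil,s)$,
return it, and quit.
\end{enumerate}
}

The dispersive case is built on the following procedure.
It takes a sparse vector $y$ and prepares an implicit estimate $x$ of
$\bar Q^{2t}y$.

\algbox{
$x=\mathtt{Relay}(y,w,t)$
\begin{enumerate}
\item Store $q=\sum_{u}y(u)\,\mathtt{Walks}(u,w,t)$, summing over the support of $y$.
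\item When the entry $x(v)$ is requested, return
$\ip{\mathtt{Walks}(v,w,t)}{q}-\ip{\one}{q}/N$.
\end{enumerate}
}

No entry will be requested twice, and the requested entries will be chosen
independently of $x$.
So, in the analysis we may regard all entries of $x$ as having been generated.

\algbox{
$z=\mathtt{Refine}(Q)$
\begin{enumerate}
\item Let $\rho=N^{-0.8}$.
Independently for each $u$, let $y(u)$ be a random sign with probability $\rho$,
and $0$ otherwise.
Set $x=\mathtt{Relay}(y,\lceil N^{0.55}\rceil,\lceil32\log N\rceil)$.
\item For $k=\lfloor0.2\log N\rfloor$ down to $k_0$, with $r=2^{k}$:
\begin{enumerate}
\item Independently for each $u$, let $y(u)=r^{3}x(u)$ with probability $r^{-3}$,
and $y(u)=0$ otherwise.
\item Set $x=\mathtt{Relay}(y,r^{2},4k)$.
\end{enumerate}
\item Request every entry of $x$, center the result, and return it.
\end{enumerate}
}

A useful vector is turned into one of small Rayleigh quotient by randomized
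averaging, as in gossip algorithms~\cite{BGPS}.

\algbox{
$x=\mathtt{Smooth}(z,c)$
\begin{enumerate}
\item Set $x_0=z$ and $J=\lceil c/2\Lambda\rceil$.
Choose $j$ uniformly from $\{0,\dots,J-1\}$.
\item For $i=0,\dots,j-1$ and each $u$, sample $v$ from $P(u,\cdot)$ and set
$x_{i+1}(u)=(x_i(u)+x_i(v))/2$.
\item Center $x_j$ and return it.
\end{enumerate}
}

The algorithm \texttt{Fiedler} runs \texttt{Probe} and \texttt{Refine} a constant
number of times and applies \texttt{Smooth} to each output.
It estimates the Rayleigh quotients of the results by sampling, and returns one
whose estimate is $O(\lambda)$ if there is one.

\begin{theorem}[\texttt{Fiedler}]\label{thm:fiedler}
There is an absolute constant $C$ for which the following holds.
On input a chain $P$ on $N$ states and $0<\lambda\leq1$, \texttt{Fiedler} runs in
time $O(N/\lambda)$.
With probability at least $2/3$,
\begin{itemize}
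\item[\rm(F.1)] any vector $x$ that it returns is non-zero, is orthogonal to
$\one$, and has $\Ray(x)\leq C\lambda$; and
\item[\rm(F.2)] if $\gap(P)\leq\lambda$, then it returns a vector.
\end{itemize}
\end{theorem}

For a regular graph stored in adjacency arrays, the time is $O(n/\lambda)$ whatever
the degree.
The theorem lets us distinguish $\gap(P)\leq\lambda$ from $\gap(P)>C\lambda$, and
for this task its running time is optimal.

\begin{proposition}[Lower bound]
Let $0<\lambda\leq1$.
An algorithm that distinguishes chains of gap $0$ from chains of gap $\lambda$ with
probability $2/3$ must be allowed $N/6\lambda$ samples.
\end{proposition}
\begin{proof}
The chain $P_0=(1-\lambda)I+\lambda\one\one^{T}/N$ has gap $\lambda$.
Obtain $P_a$ by replacing every move into or out of state $a$ by staying put.
It has gap $0$.
Among $\ell$ samples from $P_0$, the expected number of moves is at most
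$\lambda\ell$, and each move involves two states.
So, some $a$ is involved with probability at most $2\lambda\ell/N$.
The runs on $P_0$ and $P_a$ can be coupled to agree unless this happens.
Hence $2\lambda\ell/N\geq1/3$.
\end{proof}

\subsection{Basic Inequalities about Sampled Walks}

We will often use the Paley--Zygmund inequality: if $\E Z>0$, then
\[
\Pr[Z\geq \E Z/2]\geq(\E Z)^{2}/(4\,\E Z^{2}).
\]
If $p=Q^{t}\chi_u$, then $\hat p=\mathtt{Walks}(u,w,t)$ has mean $p$, and its
covariance matrix satisfies
\begin{equation}\label{eqn:cov}
0\preceq\operatorname{Cov}(\hat p)\preceq\operatorname{diag}(p)/w .
\end{equation}
In particular, $\E\norm{\hat p-p}^{2}\leq1/w$.

\begin{proposition}[Decay slows down]\label{pro:convex}
For $t\geq1$, we have $c_t(u)\geq c_{t+1}(u)\geq c_t(u)^{1+1/t}$.
\end{proposition}
\begin{proof}
By the spectral theorem, there is a random variable $X\in[0,1]$ with
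$c_t(u)=\E X^{t}$ for all $t$.
Apply Jensen's inequality.
\end{proof}

\begin{proposition}[Collision test]\label{pro:test}
In \texttt{Probe}, a seed with $c_s(v)\geq\kappa$ passes a test with probability at
least $0.9$.
A seed with $c_s(v)\leq\kappa/4$ passes with probability at most $0.1$.
\end{proposition}
\begin{proof}
Let $p=Q^{s}\chi_v$ and $c=\norm{p}^{2}$, and write the two empirical distributions
as $p+a$ and $p+a'$.
Their inner product is $c+\ip{p}{a}+\ip{p}{a'}+\ip{a}{a'}$.
The last three terms are uncorrelated and have mean zero.
By \eqref{eqn:cov}, the variance is at most
\[
\frac2w\sum_u p(u)^{3}+\frac{c}{w^{2}}\leq\frac{2c^{3/2}}{w}+\frac{c}{w^{2}} .
\]
As $w\geq100/\sqrt\kappa$, both claims follow from Chebyshev's inequality.
\end{proof}

\begin{proposition}[Error of \texttt{Relay}]\label{pro:relay}
Let $t\geq1$ and $\gamma=\max_u c_t(u)$.
For a fixed $y$, the vector $x=\mathtt{Relay}(y,w,t)$ has mean $\bar Q^{2t}y$, and
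\[
\E\norm{x-\bar Q^{2t}y}^{2}
\leq\left(\frac{\gamma}{w}+\frac1{w^{2}}\right)\norm{y}^{2}
+\frac{\norm{Q^{t}y}^{2}}{w}.
\]
\end{proposition}
\begin{proof}
We have $\E q=Q^{t}y$ and $\E[x\mid q]=\bar Q^{t}q$.
So, the left-hand side equals
\[
\E\norm{x-\bar Q^{t}q}^{2}+\E\norm{\bar Q^{t}(q-Q^{t}y)}^{2}.
\]
Given $q$, the variance of $x(v)$ is at most $\sum_uQ^{t}(v,u)q(u)^{2}/w$.
The columns of $Q^t$ sum to $1$, so the first term is at most $\E\norm{q}^{2}/w$.
The summands of $q$ are independent, and so \eqref{eqn:cov} gives
\[
\E\norm{q}^{2}\leq\norm{Q^{t}y}^{2}+\norm{y}^{2}/w .
\]
For the same reason, the second term is at most
$\sum_u y(u)^{2}\sum_v Q^{t}(u,v)c_t(v)/w\leq\gamma\norm{y}^{2}/w$.
\end{proof}

The term $1/w^{2}$ is what we exploit.
We pay for $w$ walks at each end, and the noise falls by the product of the two
numbers.

\subsection{The Analysis of \texttt{Fiedler}}

The analysis has three steps.
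We first show that \texttt{Probe} finds a useful vector if $Q$ is not dispersive.
We then show that \texttt{Refine} finds one if $Q$ is dispersive and
$\gap(P)\leq\lambda$.
Finally, we analyze \texttt{Smooth}.
In the first two steps, we assume that $N$ exceeds a sufficiently large absolute
constant.

\subsection*{Step 1: Walks that disperse slowly}

One state from which the walk disperses slowly forces the existence of many.

\begin{lemma}[Many seeds]\label{lem:seeds}
If $Q$ is not dispersive, then in some iteration of \texttt{Probe} there are at
least $K^{0.9}/60$ states $v$ with $c_s(v)\geq\kappa$.
\end{lemma}
\begin{proof}
Take $u$ and $1\leq t\leq t_{max}$ with $c_t(u)>2^{-t}$, and let $p=Q^{t}\chi_u$.
Proposition~\ref{pro:convex} gives $\norm{Qp}\geq\norm{p}/\sqrt2$.
Let $\tau=\norm{p}^{2}/8$ and $g=\max(p-\tau,0)$.
As $p$ is a probability vector, $\norm{p-g}^{2}\leq\tau$, and the support $S$ of
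$g$ has size at most $1/\tau\leq8N^{0.9}$.
Moreover,
\[
g^{T}Qg\geq\norm{Qg}^{2}
\geq\left(\frac1{\sqrt2}-\frac1{\sqrt8}\right)^{2}\norm{p}^{2}
\geq\frac{\norm{g}^{2}}8 .
\]
Let $f\geq0$ be a unit Perron vector of the submatrix of $Q$ on $S$, extended by
zero.
Then $Qf\geq f/8$ entrywise.
So, for all $v$ and $s$,
\begin{equation}\label{eqn:perron}
c_s(v)\geq\ip{Q^{s}\chi_v}{f}^{2}\geq64^{-s}f(v)^{2}.
\end{equation}

Let $n_i$ be the number of $v$ with $f(v)^{2}\geq2^{-i}$.
The entries with $f(v)^{2}<1/(16N^{0.9})$ contribute at most $1/2$ to
$\norm{f}^{2}$.
Thus $\sum_i n_i2^{1-i}\geq1/2$, where $i$ ranges over the iterations of
\texttt{Probe}.
As $\sum_{i\geq1}2^{-0.1i}<14$, some $i$ has $n_i\geq2^{0.9i}/60$.
For the states counted by this $n_i$, inequality \eqref{eqn:perron} with
$s=\lceil i/60\rceil$ gives $c_s(v)\geq K^{-1.1}/64$.
\end{proof}

\begin{lemma}[\texttt{Probe}]\label{lem:probe}
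\texttt{Probe} uses $O(N)$ steps and $O(N)$ other operations.
If $Q$ is not dispersive, it returns a $c_0$-useful vector with probability at
least $1/2$.
\end{lemma}
\begin{proof}
We keep sparse vectors in arrays of length $N$, which we initialize once and clear
after each use.
A test then costs $O(iK^{0.55})$.
So, lines 1 and 2 cost $\sum_iO(Ni2^{-0.35i})=O(N)$ in total.
As $1/\kappa=O(N^{0.99})$, line 3 costs $o(N)$ in total.

In the iteration given by Lemma~\ref{lem:seeds}, some seed has $c_s(v)\geq\kappa$
with probability at least $1-1/e$.
In that case, with probability at least $0.9$, the selected seed passes each test
with probability at least $0.8$.
Line 3 accepts such a seed with probability $1-o(1)$.
Also, with probability $1-o(1)$, no iteration accepts a seed with
$c_s(v)\leq\kappa/4$.
So, with probability at least $0.55$, some seed $v$ is accepted and
$p=Q^{s}\chi_v$ has $\norm{p}^{2}\geq\kappa/4$.

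By Proposition~\ref{pro:convex},
$\norm{Qp}^{2}\geq(\kappa/4)^{1/s}\norm{p}^{2}\geq2^{-74}\norm{p}^{2}$.
By Markov's inequality, the final empirical distribution $\hat p$ satisfies
$\norm{\hat p-p}\leq2^{-39}\norm{p}$ except with probability $2^{-10}$.
Centering moves $\hat p$ by $N^{-1/2}$, which is at most $2^{-39}\norm{p}$ for
large $N$.
Hence $\norm{Qz}\geq2^{-38}\norm{p}$, while $\norm{z}\leq2\norm{p}$.
\end{proof}

\subsection*{Step 2: Walks that disperse quickly}

\begin{lemma}[One round]\label{lem:round}
Suppose $Q$ is dispersive.
If round $k$ of \texttt{Refine} starts with $x$ and ends with $x'$, then, given $x$,
\[
\E\norm{x'-\bar Q^{8k}x}^{2}\leq\frac5r\norm{x}^{2}.
\]
\end{lemma}
\begin{proof}
Let $t=4k$.
As $t\leq t_{max}$, we have $c_t(u)\leq r^{-4}$ for all $u$.
The entries of $y$ are independent, $\E y=x$, and $\E y(u)^{2}=r^{3}x(u)^{2}$.
So,
\[
\E\norm{\bar Q^{2t}(y-x)}^{2}\leq\E\norm{Q^{t}(y-x)}^{2}
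\leq\sum_u r^{3}x(u)^{2}c_t(u)\leq\frac{\norm{x}^{2}}{r}.
\]
In particular, $\E\norm{Q^{t}y}^{2}\leq2\norm{x}^{2}$.
Proposition~\ref{pro:relay} with $w=r^{2}$ gives
\[
\E\norm{x'-\bar Q^{2t}y}^{2}
\leq\left((r^{-6}+r^{-4})r^{3}+2r^{-2}\right)\norm{x}^{2}
\leq\frac4r\norm{x}^{2}.
\]
The two errors are uncorrelated, so their mean squares add.
\end{proof}

Let $W$ be the span of the eigenvectors of $\bar Q$ with eigenvalue at least
$\mu_1$.
Note that $W\perp\one$.
We will follow the angle between $x$ and $W$.
Multiplication by $\bar Q$ never increases this angle, so we need no gap in the
spectrum at $\mu_1$.

\begin{lemma}[The start]\label{lem:start}
Suppose $Q$ is dispersive and $\gap(P)\leq\lambda$.
With probability at least $1/16-o(1)$, the vector $x$ in line 1 of \texttt{Refine}
is non-zero and makes an angle of at most $\pi/8$ with $W$.
\end{lemma}
\begin{proof}
Let $f\in W$ be a unit eigenvector with eigenvalue $\mu\geq1-\epsilon_0$.
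Let $t=\lceil32\log N\rceil$, so that $\mu^{4t}\geq N^{-0.01}$ and
$\mu_1^{4t}\leq N^{-2}$.
As $\mu^{2t_{max}}f(u)^{2}\leq c_{t_{max}}(u)\leq2N^{-0.9}$, we have
$f(u)^{2}\leq\rho$ for all $u$.
Thus,
\[
\E\ip fy^{2}=\rho
\qquad\text{and}\qquad
\E\ip fy^{4}\leq3\rho^{2}+\rho\sum_uf(u)^{4}\leq4\rho^{2}.
\]
So, with probability at least $1/16$, we have $\ip fy^{2}\geq\rho/2$.
In that case, the component of $\bar Q^{2t}y$ in $W$ has squared norm at least
$\rho N^{-0.01}/2$.

The component orthogonal to $W$ has expected squared norm at most
$\mu_1^{4t}\rho N\leq\rho/N$.
We also have $\gamma=\max_uc_t(u)\leq2N^{-0.9}$ and
$\E\norm{Q^{t}y}^{2}\leq\gamma\rho N$.
By Proposition~\ref{pro:relay} with $w\geq N^{0.55}$,
\[
\E\norm{x-\bar Q^{2t}y}^{2}\leq\rho N\left(\frac{2\gamma}w+\frac1{w^{2}}\right)
\leq5\rho N^{-0.1}.
\]
By Markov's inequality, both of these squared errors are at most $\rho N^{-0.05}$
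with probability $1-o(1)$.
The lemma follows.
\end{proof}

\begin{lemma}[\texttt{Refine}]\label{lem:refine}
\texttt{Refine} uses $O(N)$ steps and other operations in expectation.
If $Q$ is dispersive and $\gap(P)\leq\lambda$, it returns a $(1/2)$-useful vector
with probability at least $1/20$.
\end{lemma}
\begin{proof}
We list each random support in time proportional to its size, by drawing the gaps
between its elements.
Line 1 costs $O(N^{0.75}\log N)$.
The first round requests $O(N^{0.4})$ entries, at a total cost of
$O(N^{0.95}\log N)$.
Apart from this, round $k$ handles $Nr^{-3}$ states in expectation and spends
$O(kr^{2})$ on each.
The total is $\sum_kO(Nk2^{-k})=O(N)$.
Line 3 costs $O(N)$, as $k_0$ is a constant.

By Lemma~\ref{lem:round}, round $k$ satisfies
\begin{equation}\label{eqn:roundok}
\norm{x'-\bar Q^{8k}x}\leq r^{-1/4}\norm{x}
\end{equation}
except with probability $5r^{-1/2}$.
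So, with probability at least $1/20$, the conclusion of Lemma~\ref{lem:start} holds
and \eqref{eqn:roundok} holds in every round.

Suppose the angle between $x$ and $W$ is at most $\pi/4$ at the start of round $k$.
Then
\[
\norm{\bar Q^{8k}x}\geq\mu_1^{8k}\norm{x}/\sqrt2=r^{-1/8}\norm{x}/\sqrt2 .
\]
By \eqref{eqn:roundok}, the angle between $x'$ and $\bar Q^{8k}x$ is at most
$\arcsin(\sqrt2r^{-1/8})\leq3r^{-1/8}$.
The round increases the angle with $W$ by at most this much.
As $\sum_{k\geq k_0}3\cdot2^{-k/8}<\pi/8$, the angle stays at most $\pi/4$
throughout.
Centering preserves the component in $W$ and does not increase the norm.
So, $\norm{Qz}\geq\mu_1\norm{z}/\sqrt2\geq\norm{z}/2$.
\end{proof}

\subsection*{Step 3: Smoothing}

\begin{lemma}[\texttt{Smooth}]\label{lem:smooth}
$\mathtt{Smooth}(z,c)$ takes time $O(N+N/\Lambda)$.
If $z$ is $c$-useful, then with probability at least $c^{2}/72$ its output is
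non-zero and has Rayleigh quotient $O(\Lambda/c^{5})$.
\end{lemma}
\begin{proof}
The time bound is immediate.
Assume $\norm z=1$.
Expanding the square gives
\[
\E\left[\norm{x_{i+1}}^{2}\mid x_i\right]=\norm{x_i}^{2}-\tfrac12x_i^{T}Lx_i .
\]
Thus $\E\norm{x_i}^{2}\leq1$ for all $i$.
Summing over $i$ shows that $\E\,x_j^{T}Lx_j\leq2/J\leq4\Lambda/c$.

Now fix $j$, and let $\bar x=\E x_j=(I-L/2)^{j}z$, which is orthogonal to $\one$.
The eigenvectors of $Q$ with eigenvalue at least $c/2$ carry at least $3c^{2}/4$ of
$\norm z^{2}$.
Their eigenvalues $\nu$ under $L$ are at most $2\Lambda/c$.
Hence $j\nu\leq1$ and $(1-\nu/2)^{j}\geq1/2$, and so $\norm{\bar x}\geq c/3$.
The variable $Z=\ip{x_j}{\bar x}/\norm{\bar x}$ has mean at least $c/3$ and second
moment at most $1$.
So, $Z\geq c/6$ with probability at least $c^{2}/36$, in which case the output has
norm at least $c/6$.
By Markov's inequality, $x_j^{T}Lx_j$ exceeds $288\Lambda/c^{3}$ with probability
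at most $c^{2}/72$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fiedler}}

Suppose $\gap(P)\leq\lambda$.
For large $N$, Lemmas~\ref{lem:probe} and~\ref{lem:refine} show that one of
\texttt{Probe} and \texttt{Refine} returns a $c_0$-useful vector with constant
probability.
For bounded $N$, we instead center $\chi_u$ for a uniformly random $u$.
A unit eigenvector has an entry of magnitude at least $N^{-1/2}$, so this vector is
$(1/2\sqrt N)$-useful with probability at least $1/N$.
By Lemma~\ref{lem:smooth}, there is an absolute constant $C'\geq1$ such that a
constant number of trials produces, with probability at least $0.9$, a candidate
$x$ with $\Ray(x)\leq C'\Lambda$.

It remains to recognize such a candidate.
Scale $x$ to have norm $1$.
Sample $\ell$ transitions $(u,v)$ of $P$ from each $u$, and let $\hat\Ray$ be the
sum of $(x(u)-x(v))^{2}/2\ell$ over all of them.
Its mean is $\Ray(x)$.
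As $(x(u)-x(v))^{2}\leq2$, its variance is at most $\Ray(x)/\ell$.
By Chebyshev's inequality,
\[
|\hat\Ray-\Ray(x)|\leq(\Ray(x)+\Lambda)/2
\]
except with probability $1/\ell\Lambda$.
With $\ell=O(1+1/\Lambda)$, this holds for all candidates with probability at least
$0.9$.
We return a candidate with $\hat\Ray\leq2C'\Lambda$, if there is one.
This gives (F.2), and it gives (F.1) with $C=5C'/\epsilon_0$.

The expected running time is $O(N+N/\Lambda)=O(N/\lambda)$.
We halt the algorithm if it exceeds ten times this bound, which adds at most $0.1$
to the probability of failure.
\qed

\section{Linear-Time Graph Partitioning}\label{sec:cut}

We now apply \texttt{Fiedler} to a chain built from $G$.
Its running time depends on the number of states, and not on the number of edges.
So, we can buy time by grouping the edges of $G$ into blocks.
We form the blocks along an Euler tour, which ensures that a cut with few edges
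splits few blocks.

Throughout, $v$ is a vertex chosen with probability proportional to its degree,
and $v'$ is the other end of a random edge at $v$.
The Rayleigh quotient of a non-constant function $g$ on $V$ is
\[
\Ray_G(g)=\frac{\E(g(v)-g(v'))^{2}}{2\Var g(v)} .
\]
Its minimum is $\lambda_2(G)$, the second eigenvalue of the normalized Laplacian.
Cheeger's inequality~\cite{Alon,Mihail} says that some level set of $g$ has
conductance at most $\sqrt{2\Ray_G(g)}$.

\subsection{The Block Chain}

Replace each edge by two opposite arcs, and compute an Euler tour of the arcs.
Lay the arcs out in this order as unit intervals covering $[0,2m)$.
Given $k\geq1$, divide $[0,2m)$ into $N=\lceil2m/k\rceil$ equal intervals, which we
call \emph{blocks}.
A uniformly random point determines both a block $\beta$ and the tail $v$ of its
arc.

The chain $P_k$ moves from $\beta$ as follows.
It samples $v$ given $\beta$, moves along a random edge to $v'$, and samples a
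block $\beta'$ given $v'$.
When $\beta$ is uniform, the law of $(\beta,\beta')$ is symmetric, and so $P_k$ is
symmetric.
After $O(m)$ preprocessing, a transition takes constant time.
The states of $P_1$ are the arcs.

\begin{lemma}[Block chain]\label{lem:block}
\mbox{}
\begin{enumerate}
\item $\gap(P_1)\leq\lambda_2(G)$.
If $k\Phi_G\leq1/4$, then $\gap(P_k)\leq12k\Phi_G$.
\item If $x\perp\one$ has $\Ray(x)<1$ in $P_k$, then $g(v)=\E[x(\beta)\mid v]$ is
non-constant and $\Ray_G(g)\leq\Ray(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, give each arc the value of the second eigenfunction at its
tail.
For the next, let $S$ have conductance $\Phi_G$ and $\sigma=\vol(S)/2m\leq1/2$.
Let $x(\beta)=1$ if every arc that overlaps $\beta$ has its tail in $S$, and let
$x(\beta)=0$ otherwise.
A block that has tails on both sides of the cut contains, in its interior, the
endpoint of an arc crossing the cut.
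There are at most $2\partial(S)$ such blocks.
So, $\Pr[x(\beta)\neq\chi_S(v)]\leq2k\Phi_G\sigma$, and
\[
\Pr[x(\beta)\neq x(\beta')]\leq4k\Phi_G\sigma+2\Phi_G\sigma\leq6k\Phi_G\sigma .
\]
The mean of $x$ lies in $[\sigma/2,\sigma]$, so its variance is at least
$\sigma/4$.
After centering, its Rayleigh quotient is at most $12k\Phi_G$.

For part 2, let $a=\E\Var(x(\beta)\mid v)$.
As $\beta$ and $\beta'$ are independent given $v$ and $v'$,
\[
\Ray(x)=\frac{a+\frac12\E(g(v)-g(v'))^{2}}{a+\Var g(v)} .
\]
If this is less than $1$, then $\Var g(v)>0$, and deleting $a$ from the numerator
and the denominator does not increase the ratio.
\end{proof}

\subsection{\texttt{SparseCut}}

\algbox{
$S=\mathtt{SparseCut}(G,\phi,k)$
\begin{enumerate}
\item If $12Ck\phi>1/2$ or $\phi<1/m$, return any cut.
\item Set $x=\mathtt{Fiedler}(P_k,12k\phi)$ and $g(v)=\E[x(\beta)\mid v]$.
\item Shift and scale $g$ to have mean $0$ and variance $1$, and round it to
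multiples of $1/(10m^{2})$.
Return its level set of least conductance.
\end{enumerate}
}

\begin{theorem}[\texttt{SparseCut}]\label{thm:sparse}
Let $G$ be a connected unweighted graph with $m$ edges, let $0<\phi\leq1$, and let
$k\geq1$.
\texttt{SparseCut} runs in time $O(m+m/k^{2}\phi)$.
If $\Phi_G\leq\phi$, then with probability at least $2/3$ it returns a cut of
conductance $O(\sqrt{k\phi})$.
In particular, if $\Phi_G\leq\phi$, we can find
\begin{itemize}
\item[\rm(S.1)] a cut of conductance $O(\sqrt\phi)$ in time $O(m/\phi)$, and
\item[\rm(S.2)] a cut of conductance $O(\phi^{1/4})$ in time $O(m)$.
\end{itemize}
Also, given $\lambda$ with $\lambda_2(G)\leq\lambda\leq1$, in time $O(m/\lambda)$ we
can find with probability at least $2/3$ a function $g$ with
$\Ray_G(g)=O(\lambda)$.
All constants are absolute.
\end{theorem}
\begin{proof}
Every cut has conductance between $1/m$ and $1$, which justifies line 1.
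After line 1 we have $k\leq m$, so $N=O(m/k)$, and line 2 takes time
$O(m+m/k^{2}\phi)$.
By Theorem~\ref{thm:fiedler} and Lemma~\ref{lem:block}, with probability at least
$2/3$ we have $\Ray_G(g)=O(k\phi)$.

The rounding in line 3 preserves this bound, as $\phi\geq1/m$.
The normalized values have magnitude at most $\sqrt{2m}$.
So, the rounded values have $O(\log m)$ bits, and radix sort orders them in time
$O(m)$.
One pass then computes the conductance of every level set, and Cheeger's inequality
bounds the least.

For (S.1) take $k=1$, and for (S.2) take $k=\phi^{-1/2}$.
For the last claim, run $\mathtt{Fiedler}(P_1,\lambda)$ and apply
Lemma~\ref{lem:block}.
If $C\lambda\geq1$, any non-constant function will do.
\end{proof}

\section{Balanced Cuts}\label{sec:bal}

A small cluster ends the search for a sparse cut, but not the search for a balanced
one.
So, we first remove small clusters, until walks spread over polylogarithmically
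many states.
This takes only $(\log\log m)^{O(1)}$ passes.
The indicator of a sparse cut can then be approximated using a polylogarithmically
small sample of the states, with the same parameters as in a round of
\texttt{Refine}.
We can afford to run a nearly-linear time algorithm on that sample.

\begin{theorem}[Balanced cuts]\label{thm:bal}
Fix $0<b\leq1/2$.
There is a randomized algorithm that, on input a connected unweighted graph $G$
with $m$ edges and $0<\phi\leq1$, runs in time $m(\log\log m)^{O(1)}$.
If $G$ has a cut of balance at least $b$ and conductance at most $\phi$, then with
probability at least $2/3$ it returns a cut with
\begin{itemize}
\item[\rm(B.1)] balance $\Omega(1)$, and
\item[\rm(B.2)] conductance $O(\sqrt\phi)$.
\end{itemize}
The constants depend only on $b$.
\end{theorem}

In this section, $S$ is the promised cut, taken so that $\vol(S)\leq m$.
We assume that $m$ is large, and constants may depend on $b$ unless we call them
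absolute.
We use three known results.

\begin{itemize}
\item[(T.1)] \emph{Laplacian systems} (Jambulapati and Sidford~\cite{JS}).
Let $\mathcal L$ be the Laplacian of a graph with $m$ edges and polynomially
bounded weights.
Given $y$ and $\zeta$, in expected time $m(\log\log m)^{O(1)}\log(1/\zeta)$ one can
find $x$ with
$\E\norm{x-\mathcal L^{+}y}_{\mathcal L}^{2}\leq\zeta\norm{\mathcal L^{+}y}_{\mathcal L}^{2}$.

\item[(T.2)] \emph{Semidefinite programs} (Arora and Kale~\cite{AK}; Lee and
Padmanabhan~\cite[Theorem 1.1]{LP}).
Let $\mathcal C$ be a symmetric matrix whose dimension and number of non-zero
entries are at most $\ell$.
Consider maximizing $\Tr(\mathcal CX)$ over $X\succeq0$ with all $X_{ii}\leq1$.
There is an absolute constant $c_1\geq1$ such that, in time
$O(\ell(\zeta^{-1}\log\ell)^{c_1})$, one can find with high probability a feasible
$X$ that is within $\zeta\sum_{i,j}|\mathcal C_{ij}|$ of optimal.
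The solution is a diagonal scaling of $\exp(Y)$, for a matrix $Y$ with $O(\ell)$
non-zero entries and norm $(\zeta^{-1}\log\ell)^{O(1)}$.
So, by enlarging $c_1$ and applying the Taylor series of $\exp(Y/2)$, we can also
draw a Gaussian vector of covariance $X$, to inverse-polynomial accuracy, in this
time.

\item[(T.3)] \emph{Trees that approximate cuts.}
Given an unweighted multigraph with $n'\leq m$ vertices and at most $m$ edges, in
time $O(m)+n'\log^{O(1)}m$ one can find with high probability a weighted tree whose
leaves are the vertices and that has the following property.
For every vertex set $T$, the least weight of tree edges separating $T$ from the
other leaves lies between $\partial(T)$ and $\partial(T)\log^{O(1)}m$.
To obtain it, compute the edge indices of Nagamochi and Ibaraki~\cite{NI} in time
$O(m)$.
Sample by these indices to get a cut sparsifier with $O(n'\log^{3}m)$
edges~\cite{FHHP}.
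Then apply Peng's nearly-linear time version~\cite{Peng} of the construction of
R\"acke, Shah and T\"aubig~\cite{RST}.
\end{itemize}

\subsection{Very Small Conductance}

When $\phi$ is very small, a polylogarithmic approximation is better than a square
root.
We can then shrink the graph crudely, in the spirit of Madry~\cite{Madry}.

\begin{lemma}[Small $\phi$]\label{lem:smallphi}
There is an absolute constant $c_2$ such that, for $\phi\leq\log^{-c_2}m$, a cut
satisfying {\rm(B.1)} and {\rm(B.2)} can be found with high probability in time
$O(m)$.
\end{lemma}
\begin{proof}
Let $k$ be a power of $\lceil\log m\rceil$, and cut the Euler tour into
$\lceil 2m/k\rceil$ segments of at most $k$ arcs.
Assign each vertex of degree at most $k$ to a segment in which it is a tail.
Merge the vertices assigned to the same segment.
The resulting multigraph has $O(m/k)$ vertices.
We choose the power so that (T.3) runs on it in time $O(m)$.

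At most $2\partial(S)$ merged classes are split by $S$, and each has volume at most
$k^{2}$.
Deleting them from $S$ gives a cut with at most $3k^{2}\phi m$ edges.
Its balance is at least $b/2$ if $c_2$ is large.
The tree separates this cut with edges of total weight at most a known bound
$\omega=\phi m\log^{O(1)}m$.

Give each leaf a mass equal to its share of $\vol(V)$.
Root the tree at a centroid, so that every subtree below the root has mass at most
$1/2$.
Call such a subtree \emph{cheap} if the weight of the edge above it is at most
$4\omega/b$ times its mass.
The topmost separating edges lie above disjoint subtrees of total mass at least
$b/2$.
Those that are not cheap have total mass at most $b/4$.
So, the maximal cheap subtrees have total mass at least $b/4$.
Take them one at a time until their mass reaches $b/4$, at which point it is at
most $3/4$.
Their leaves form a cut of $G$ with at most $4\omega/b$ edges.
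Its conductance is $\phi\log^{O(1)}m$, which is at most $\sqrt\phi$ if $c_2$ is
large.
\end{proof}

\subsection{Procedure \texttt{Clean}}

Let $\epsilon$ be a sufficiently small absolute constant times $b^{2}$.
In this subsection and the next, we assume
$\log^{-c_2}m\leq\phi\leq\epsilon/2$.
Choose $\Lambda\in[\phi/\epsilon,2\phi/\epsilon]$ so that $1/\Lambda$ is an integer.
Let $r$ be a power of two with $r=\Theta(\log^{c_3}m)$, for a sufficiently large
absolute constant $c_3$.
Set $t=4\log r$, so that $t=O(\log\log m)$.

Our states are the $N=2m$ arcs, and $L=I-P_1$.
We identify a function on $V$ with the vector that gives each arc the value at its
tail.
Likewise, we identify a vertex set with the arcs that have their tails in it, so
that $|T|=\vol(T)$.
For a function $p$ on $V$, the form $p^{T}Lp$ is the sum of its squared differences
across the edges.

We now let $Q$ be $\Lambda(\Lambda I+L)^{-1}$ followed by a move to a uniformly
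random arc with the same tail.
This move is an orthogonal projection that commutes with $L$.
So, $Q$ is symmetric, stochastic and positive semidefinite, and $Qz$ is always a
function on $V$.
By considering eigenvalues, we get
\begin{equation}\label{eqn:energy}
(Qz)^{T}L(Qz)\leq\frac\Lambda4\norm z^{2}
\qquad\text{and}\qquad
\chi_S^{T}(I-Q)\chi_S\leq\frac{\partial(S)}{\Lambda}\leq\epsilon N .
\end{equation}

To apply $Q$ to a vector, we solve one system in the Laplacian of $G$ plus
$\Lambda$ times the degree matrix.
Adding a ground vertex makes this a Laplacian system.
After scaling by degrees, its condition number is $O(1/\Lambda)=\log^{O(1)}m$.
By (T.1), for any constant $c$ we can apply $Q$ to $z$ in time
$m(\log\log m)^{O(1)}$, with error at most $\norm z\log^{-c}m$ and failure
probability at most $\log^{-c}m$.
We will do this $O(t^{2})$ times, and we assume below that no application fails.
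The errors in a product of contractions merely add.

For a vertex set $D$, let $\Pi_D$ be the orthogonal projection onto the vectors that
vanish on $D$ and sum to zero.
Define
\[
B_D=\Pi_DQ\Pi_D
\qquad\text{and}\qquad
\Psi(D)=\Tr B_D^{2t}.
\]
The following procedure drives $\Psi$ down.
Potentials of this kind are used in~\cite{OV,OSV}.
We need to reduce ours only by the factor $2^{t}$, rather than by a power of $m$.
We write $p_+=\max(p,0)$ and $p_-=\max(-p,0)$, and let $C_1$ be a large absolute
constant.

\algbox{
$D=\mathtt{Clean}(G)$

Set $D=\emptyset$.
Repeat the following $\Theta(t)$ times, stopping early if $|D|>\epsilon N$.
\begin{enumerate}
\item Draw a standard Gaussian vector $\xi$, and let $y=QB_D^{t}\xi$.
Compute a function $\hat y$ on $V$, with $O(\log m)$-bit values, such that
$\norm{\hat y-y}^{2}\leq10^{-4}\Lambda N2^{-t}$.
\item Subtract a constant from $\hat y$ so that it sums to zero outside $D$, and
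call the result $p$.
Negate $p$ if necessary, so that
$a=\sum_{u\notin D}p_+(u)^{2}\geq\sum_{u\notin D}p_-(u)^{2}$.
\item Let $T_\tau=\{u:p_+(u)^{2}>\tau\}$.
Find the least $\tau\geq a/4N$ for which
$\partial(T_\tau)\leq C_1\sqrt\Lambda\,|T_\tau-D|$.
Set $D=D\cup T_\tau$.
\end{enumerate}
}

The threshold in line 3 exists, as the empty set qualifies.
It is found in time $O(m)$ by radix sort.

\begin{lemma}[\texttt{Clean}]\label{lem:clean}
The output of \texttt{Clean} satisfies
\begin{itemize}
\item[\rm(C.1)] $\partial(D)\leq C_1\sqrt\Lambda\,|D|$ and $|D|\leq15N/16$, and
\item[\rm(C.2)] with probability at least $0.9$, either $|D|>\epsilon N$ or
$\Psi(D)\leq N2^{-t}$.
\end{itemize}
\end{lemma}
\begin{proof}
The first part of (C.1) follows by summing the condition in line 3 over the rounds.
For the second, consider a round that adds $T$ to $D$, and let $D'=D\cup T$.
If $|T-D|\leq N/2$, there is nothing to prove.
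Otherwise $a>0$.
As $p$ sums to zero outside $D$,
\[
|T-D|\sqrt{a/4N}\leq\sum_{u\notin D'}p_-(u)\leq\sqrt{a(N-|D'|)} .
\]
So, $N-|D'|\geq N/16$.

For (C.2), write $B=B_D$, $\Psi=\Psi(D)$ and $\ell_u=B^{2t}(u,u)$.
We have $B_{D'}=\Pi_{D'}B\Pi_{D'}$.
Each unit eigenvector $e$ of $B_{D'}$ in the range of $\Pi_{D'}$ has eigenvalue
$e^{T}Be$, and $(e^{T}Be)^{2t}\leq e^{T}B^{2t}e$.
Summing over an eigenbasis gives
\begin{equation}\label{eqn:drop}
\Psi(D')\leq\Tr(\Pi_{D'}B^{2t})\leq\Psi-\sum_{u\in T-D}\ell_u .
\end{equation}
So, the potential never increases, and initially it is at most $N$.
It suffices to show that if $\Psi>N2^{-t}$, then a round reduces it by a constant
factor with probability at least $1/20$.

Let $y'=\Pi_Dy=B^{t+1}\xi$.
By Jensen's inequality, $\E\norm{y'}^{2}=\Tr B^{2t+2}\geq N(\Psi/N)^{1+1/t}\geq\Psi/2$.
As $y'$ is Gaussian, $\E\norm{y'}^{4}\leq3(\E\norm{y'}^{2})^{2}$ and
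$\E y'(u)^{4}\leq3\ell_u^{2}$.
By the inequalities of Paley--Zygmund and Markov, with probability at least
$1/12-2/100$,
\[
\norm{y'}^{2}\geq\Psi/4,\qquad
\norm{B^{t}\xi}^{2}\leq100\Psi,\qquad
\sum_{u:\ell_u>0}y'(u)^{4}/\ell_u\leq300\Psi .
\]
Assume these hold.
Outside $D$, the vector $p$ equals $\pm\Pi_D\hat y$, which is within
$0.01\sqrt\Psi$ of $\pm y'$.
So, $a\geq0.12\Psi$.
Also, $\norm p\leq3\norm{\hat y}=O(\sqrt\Psi)$, and $p^{T}Lp=O(\Lambda\Psi)$ by
\eqref{eqn:energy}.
By the Cauchy--Schwarz inequality,
\[
\int_0^{\infty}\partial(T_\sigma)\,d\sigma
=\sum_{(v,v')\in E}\left|p_+(v)^{2}-p_+(v')^{2}\right|
\leq\sqrt{2\,p^{T}Lp}\,\norm p=O(\sqrt\Lambda\,\Psi).
\]
Every threshold in $[a/4N,\tau)$ fails the condition in line 3.
So, for large $C_1$,
\[
\sum_{u\notin D}\min(p_+(u)^{2},\tau)
=\int_0^{\tau}|T_\sigma-D|\,d\sigma
\leq\frac a4+\frac{O(\Psi)}{C_1}\leq\frac a2 .
\]
Hence $\sum_{u\in T-D}p(u)^{2}\geq a/2$, and so
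$\sum_{u\in T-D}y'(u)^{2}\geq\Psi/20$.
One more use of Cauchy--Schwarz gives
\[
\sum_{u\in T-D}\ell_u\geq\frac{(\Psi/20)^{2}}{300\Psi}=\Omega(\Psi).
\]
With \eqref{eqn:drop}, this completes the proof.
\end{proof}

\subsection{Procedure \texttt{Fit}}

Suppose now that $|D|\leq\epsilon N$ and $\Psi(D)\leq N2^{-t}$.
Let $A$ be $Q$ with the rows and columns in $D$ set to zero.
The matrix $B_D$ is the compression of $A$ to a subspace of codimension one among
the vectors that vanish on $D$.
By interlacing,
\begin{equation}\label{eqn:trace}
\Tr A^{2t}\leq1+\Psi(D)\leq2Nr^{-4}.
\end{equation}

We first write $\chi_S$, approximately, as $A^{2t}$ times a vector with small
entries.
Kapralov, Kochetkova and Wrzos-Kaminska~\cite{KKW} use a different polynomial of
the same shape for a similar purpose.
Let $M=r^{1/(20c_1)}$.

\begin{lemma}[Small preimage]\label{lem:preimage}
There is a vector $y^{*}$ with $\norm{y^{*}}_\infty\leq M$ and
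$\norm{A^{2t}y^{*}-\chi_S}^{2}=O(\epsilon N)$, where the constant is absolute.
\end{lemma}
\begin{proof}
Let $\delta$ be a small absolute constant, let $J=\lceil\delta t\rceil$, and define
\[
\pi(x)=\sum_{j=0}^{J}\binom{2t+j-1}{j}(1-x)^{j}.
\]
For $x\in[0,1]$, the number $x^{2t}\pi(x)$ is the probability of at most $J$
failures in $2t+J$ trials that each succeed with probability $x$.
By Markov's inequality,
\[
0\leq1-x^{2t}\pi(x)\leq\min\left(1,\,3(1-x)/\delta\right).
\]
Let $s=\chi_{S-D}$ and $y^{*}=\pi(A)s$.
By \eqref{eqn:energy} and $|D|\leq\epsilon N$, we have
$s^{T}(I-A)s=s^{T}(I-Q)s\leq4\epsilon N$.
So, $\norm{A^{2t}y^{*}-s}^{2}\leq12\epsilon N/\delta$, while
$\norm{s-\chi_S}^{2}\leq\epsilon N$.

The absolute values in each row of $I-A$ sum to at most $2$.
Thus,
\[
\norm{y^{*}}_\infty\leq2^{J}\binom{2t+J}{J}\leq(6e/\delta)^{J}.
\]
For small $\delta$ and large $t$, this is at most $2^{t/(80c_1)}=M$.
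\end{proof}

Let $\mathtt{Walks}_D(u)$ be $\mathtt{Walks}(u,r^{2},t)$, except that a walk
contributes nothing if any of its $t+1$ states lies in $D$.
Its mean is $A^{t}\chi_u$, and it satisfies \eqref{eqn:cov}.
The next procedure searches for a sampled version of $y^{*}$.
It rounds the result by the random cosines of Rahimi and Recht~\cite{RR}.
The subsampling of semidefinite programs on dense instances is studied
in~\cite{BHHS}.

\algbox{
$h=\mathtt{Fit}(G,D)$
\begin{enumerate}
\item Put each state in $\Gamma$ independently with probability $r^{-3}$.
Let $F$ be the matrix with a column $Mr^{3}\,\mathtt{Walks}_D(u)$ for each
$u\in\Gamma$.
A \emph{feature} of a state $u$ is a fresh copy of
$a_u=F^{T}\mathtt{Walks}_D(u)$.
\item For $i=1,\dots,\ell$, where $\ell=\lceil Nr^{-5/2}\rceil$, choose $u_i$ and
$u_i'$ uniformly and $u_i''$ from $Q(u_i,\cdot)$.
Draw features, and set $d_i=a_{u_i}-a_{u_i'}$ and $e_i=a_{u_i}-a_{u_i''}$.
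\item Let $H=13/b$.
Use (T.2) to solve, within $b/20$, the semidefinite relaxation of
\[
\max_{\alpha\in[-1,1]^{\Gamma},\;x\in[-1,1]^{\ell}}\;
\frac1\ell\sum_{i}\left(x_i\ip{d_i}\alpha-\tfrac12\ip{d_i}\alpha^{2}
-H\ip{e_i}\alpha^{2}\right).
\]
\item Draw a Gaussian vector $(\alpha,x)$ whose covariance is the solution.
Let $g_\alpha=A^{t}F\alpha$, and choose $\theta$ uniformly from $[0,2\pi]$.
Return $h=Q\cos(g_\alpha+\theta)$, where the cosine is taken entrywise.
\end{enumerate}
}

\begin{lemma}[Features]\label{lem:features}
With probability at least $0.9$ over $F$, we have $|\Gamma|\leq2Nr^{-3}$, and the
following hold for a feature $a_u$ of a uniformly random state $u$.
The constants are absolute.
\begin{enumerate}
\item For every $\alpha$,
$\;\E(\ip{a_u}\alpha-g_\alpha(u))^{2}=O(M^{2}/r)\norm\alpha_\infty^{2}$.
\item For some $\alpha^{*}\in[-1,1]^{\Gamma}$,
$\;\E(\ip{a_u}{\alpha^{*}}-\chi_S(u))^{2}=O(\epsilon)$.
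\item $\E\norm{a_u}_1^{2}=O(M^{2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\hat p_u=\mathtt{Walks}_D(u)$.
Fix $y$ with $\norm y_\infty\leq M$, and let $\alpha$ be the restriction of $y/M$ to
$\Gamma$.
Then $F\alpha$ is a sum of independent vectors, one for each state, and its mean is
$A^{t}y$.
By convexity and \eqref{eqn:trace},
\begin{equation}\label{eqn:forward}
\E\norm{g_\alpha-A^{2t}y}^{2}
\leq M^{2}r^{3}\sum_u\E\norm{A^{t}\hat p_u}^{2}
\leq M^{2}r^{3}\sum_{u,u'}A^{t}(u,u')\norm{A^{t}\chi_{u'}}^{2}
\leq\frac{2M^{2}N}r .
\end{equation}
Similarly,
\[
\E\norm{F\one}^{2}
\leq M^{2}N+M^{2}r^{3}\sum_u\left(\norm{A^{t}\chi_u}^{2}+r^{-2}\right)
=O(M^{2}Nr).
\]
With probability at least $0.9$, the bound on $|\Gamma|$ holds, and these
quantities are at most $100$ times their expectations, where we use
\eqref{eqn:forward} for $y=y^{*}$ and for $y=M\one$.

Fix such an $F$.
Given $u$, the variable $\ip{a_u}\alpha$ has mean $g_\alpha(u)$.
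As in Proposition~\ref{pro:relay}, its variances sum over $u$ to at most
$\norm{F\alpha}^{2}/r^{2}$.
As $F$ is non-negative, $\norm{F\alpha}\leq\norm\alpha_\infty\norm{F\one}$.
This proves part 1.
For part 2, let $\alpha^{*}$ be the restriction of $y^{*}/M$.
Combine part 1, \eqref{eqn:forward} and Lemma~\ref{lem:preimage}, and note that
$M^{2}/r=o(1)$.
For part 3, observe that $\norm{a_u}_1=\ip{a_u}\one$, and use part 1 and
\eqref{eqn:forward} with $y=M\one$.
\end{proof}

Below, $\Var(z)$ denotes the variance of a uniformly random entry of the vector $z$.

\begin{lemma}[\texttt{Fit}]\label{lem:fit}
The vector $h$ is a function from $V$ to $[-1,1]$ with $h^{T}Lh\leq\Lambda N/4$.
With probability $\Omega(1)$, the computation of $F\alpha$ in \texttt{Fit} takes
time $O(m)$ and $\Var(h)\geq b^{2}/600$.
\end{lemma}
\begin{proof}
The first sentence follows from \eqref{eqn:energy}, as $Q$ is stochastic.
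Fix an $F$ as in Lemma~\ref{lem:features}.

\emph{Running time.}
The walks take expected time
$O((|\Gamma|+\ell)r^{2}t/\Lambda)=O(Nr^{-1/2}t/\Lambda)$.
We compute a feature by listing the collisions of its walks with those stored in
$F$.
Each collision adds $M/r$ to one entry.
By part 3 of Lemma~\ref{lem:features}, the number of collisions has mean square
$O(r^{2})$.
So, with probability at least $0.9$, the matrix of the objective has
$O(\ell r^{2})=O(Nr^{-1/2})$ non-zero entries, can be built in that time, and has
entries whose absolute values sum to $O(M^{2})$.
We may then apply (T.2) with $\zeta=\Omega(M^{-2})$, which takes time
$O(Nr^{-2/5}\log^{c_1}N)$.
All of these bounds are $O(m)$ when $c_3$ is large.

\emph{The program has a good solution.}
Take $\alpha=\alpha^{*}$ and $x_i=\chi_S(u_i)-\chi_S(u_i')$.
The $i$-th term of the objective is
\[
\tfrac12x_i^{2}-\tfrac12\left(x_i-\ip{d_i}{\alpha^{*}}\right)^{2}
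-H\ip{e_i}{\alpha^{*}}^{2}.
\]
The first summand is bounded and has mean at least $b/2$.
By part 2 of Lemma~\ref{lem:features} and \eqref{eqn:energy}, the amount subtracted
from it has mean at most an absolute constant times $H\epsilon$.
By our choice of $\epsilon$, with probability at least $0.9$ the objective is at
least $b/4$.
The solution found in line 3 then has value at least $b/5$.

\emph{The solution is good on the sample.}
Let $\psi(y)=1-\cos y$.
A centered Gaussian $y$ of variance $\sigma^{2}$ has
$\E\psi(y)=1-e^{-\sigma^{2}/2}\leq\sigma^{2}/2$.
The value of the solution is the expectation of the objective at the Gaussian
vector $(\alpha,x)$.
If $\ip{d_i}\alpha$ has variance $\sigma^{2}$, then
\[
\E\left[x_i\ip{d_i}\alpha-\tfrac12\ip{d_i}\alpha^{2}\right]
\leq\sigma-\frac{\sigma^{2}}2
\leq\frac b{10}+H\left(1-e^{-\sigma^{2}/2}\right).
\]
The last inequality is trivial for $\sigma\geq2$.
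For $\sigma\leq2$, it follows from $\sigma\leq b/10+5\sigma^{2}/2b$ and
$1-e^{-\sigma^{2}/2}\geq\sigma^{2}/5$.
Therefore,
\begin{equation}\label{eqn:empirical}
\E_\alpha\;\frac1\ell\sum_i\big(\psi(\ip{d_i}\alpha)-2\psi(\ip{e_i}\alpha)\big)
\geq\frac b{10H}=\frac{b^{2}}{130}.
\end{equation}

\emph{The solution is good on the graph.}
With probability $1-o(1)$, $\alpha$ lies in the cube $\norm\alpha_\infty\leq\log N$.
We claim that, with probability $1-o(1)$ over line 2, for every $\alpha$ in this
cube the average over $i$ in \eqref{eqn:empirical} is within $o(1)$ of
\[
Z(\alpha)=\E\left[\psi\big(g_\alpha(u)-g_\alpha(u')\big)
-2\psi\big(g_\alpha(u)-g_\alpha(u'')\big)\right],
\]
where $(u,u',u'')$ is distributed as in line 2.

To see this, note that $\psi$ is bounded and $1$-Lipschitz, and that
$\norm{a_u}_1\leq N^{2}$ always.
So, to compare the average with its expectation, it suffices to consider a grid of
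spacing $N^{-3}$ in the cube.
This grid has $N^{O(|\Gamma|)}$ points.
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the average
is within
\[
O\left(\sqrt{Nr^{-3}\log N/\ell}\right)=O\left(r^{-1/4}\sqrt{\log N}\right)=o(1)
\]
of its expectation at every grid point.
By part 1 of Lemma~\ref{lem:features}, this expectation is within
$O(Mr^{-1/2}\log N)=o(1)$ of $Z(\alpha)$.
This proves the claim.
As $Z$ is bounded, it follows that $\E_\alpha Z(\alpha)\geq b^{2}/150$.

Finally, let $z=\cos(g_\alpha+\theta)$.
For any two states, $\E_\theta(z(u)-z(u'))^{2}=\psi(g_\alpha(u)-g_\alpha(u'))$.
As $Q^{2}\succeq I-2(I-Q)$,
\[
\E_\theta\Var(Qz)\geq\E_\theta\left[\Var(z)-\frac2Nz^{T}(I-Q)z\right]
=\frac{Z(\alpha)}2 .
\]
So, $\E\Var(h)\geq b^{2}/300$.
As $\Var(h)\leq1$, it is at least $b^{2}/600$ with probability at least
$b^{2}/600$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bal}}

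Properties (B.1) and (B.2) can be checked in time $O(m)$.
So, it suffices to succeed within the time bound with probability $\Omega(1)$: we
halt runs that take too long, and repeat a constant number of times.

Graphs of bounded size are handled by exhaustive search.
If $\phi>\epsilon/2$, then every cut satisfies (B.2).
In this case, we return a vertex of degree at least $2bm$ if there is one; its
degree is at most $2(1-b)m$ because $S$ exists.
If there is none, we add vertices to a set until its volume reaches $bm$.
If $\phi\leq\log^{-c_2}m$, we use Lemma~\ref{lem:smallphi}.

Otherwise, we run \texttt{Clean}.
If $|D|>\epsilon N$, then $D$ is the desired cut by (C.1), as $\Lambda=O(\phi)$.
If not, we run \texttt{Fit}, whose hypothesis is supplied by (C.2).
We compute $h$ from $F\alpha$ by $t+1$ applications of $Q$.
With high probability, $\norm{F\alpha}\leq\sqrt N\log^{O(1)}m$.
So, we can make the error in $h$ have norm $o(\sqrt{\Lambda N})$, and we clip the
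result to $[-1,1]$.
By Lemma~\ref{lem:fit}, with probability $\Omega(1)$ the computed function
satisfies
\[
\Var h(v)\geq a=b^{2}/700
\qquad\text{and}\qquad
\E\,|h(v)-h(v')|\leq\sqrt\Lambda .
\]

Choose $\tau$ uniformly from $[-1,1]$, let $T=\{v:h(v)>\tau\}$, and let
$\sigma=\vol(T)/2m$.
For an independent copy $\tilde v$ of $v$,
\[
\E\,\sigma(1-\sigma)=\tfrac14\E\,|h(v)-h(\tilde v)|\geq\tfrac14\Var h(v)\geq a/4 .
\]
As $\sigma(1-\sigma)\leq1/4$, the balance of $T$ is at least $a/8$ with probability
at least $a/2$.
Also, $\E\,\partial(T)\leq m\sqrt\Lambda/2$.
So, $\partial(T)$ exceeds $2m\sqrt\Lambda/a$ with probability at most $a/4$.
Hence, with probability at least $a/4$, the cut $T$ satisfies (B.1) and (B.2).

The algorithm applies $Q$ to $O(t^{2})$ vectors and performs $O(mt^{2})$ other
operations.
Its running time is therefore $m(\log\log m)^{O(1)}$.
\qed

\end{document}
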